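# A Fixed Transfer Penalty Can Track or Diverge: The Critical Probability of the Modified Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation and control of an unstable linear system over a link that delivers each packet with probability $p$. Fixed-gain filtering and state feedback succeed exactly when $p$ exceeds the critical value of the modified algebraic Riccati equation. This value has been known in special cases, such as an observation matrix that is invertible or of rank one, and otherwise through bounds and numerical optimization. We determine it for every system. For dynamics $H$ and observation matrix $X$, the equation is solvable if and only if $|\det H_V|^2(1-p)^{\dim XV}<1$ for every nonzero $H$-invariant subspace $V$. The filter can be viewed as repeated transfer learning between linear regression tasks, and the proof whitens the transferred error. The same approach gives an exact condition for arbitrary random measurements that arrive at Poisson times, and the optimal error exponent for stationary time-varying systems.

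## 1 Introduction

Sensors and actuators often communicate over links that lose packets. For an unstable system, the first question is how much loss can be tolerated. The standard answer uses the *modified algebraic Riccati equation* (MARE)

$$C=HCH^T+Q-p\,HCX^T(XCX^T+R)^{-1}XCH^T. \tag{1.1}$$

Here $H$ is the dynamics, $X$ is the observation matrix, $Q$ and $R$ are noise covariances, and $p$ is the arrival probability. The equation is solvable above a critical probability $p_c$.

Equations of this form go back to Katayama [2]. Sinopoli et al. [3] derive (1.1) for filtering with intermittent observations and compute $p_c$ by a quasi-convex program. Elia [4] solves the single-input control problem. Schenato et al. [5] show that the same threshold governs optimal control with acknowledged packets, and state the bounds

$$1-\rho(H)^{-2}\ \le\ p_c\ \le\ 1-M(H)^{-2}. \tag{1.2}$$

Here $\rho(H)$ is the spectral radius and $M(H)=\prod_i\max(1,|\lambda_i(H)|)$. The lower bound is attained when $X$ is invertible, and the upper bound when $X$ has rank one.

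Several neighboring problems have been studied since. Xiao, Xie and Qiu [6] find the total capacity that parallel fading channels need when the designer may divide it among them. Xiao and Xie [7] treat the continuous-time version. Diwadkar and Vaidya [8] use a determinant argument to obtain a necessary condition in terms of Lyapunov exponents. Mo and Sinopoli [9] and Park and Sahai [10] characterize a different threshold, that of the Kalman filter whose gain depends on the whole loss history. Arya, Chiu and Ranade [11] solve symmetric plants with one uniformly random actuation direction. To the best of our knowledge, no formula for $p_c$ has been given for a general pair $(H,X)$.

In this paper we prove that, for every detectable unstable system,

$$p_c=1-\min_V\,|\det H_V|^{-2/\dim XV}. \tag{1.3}$$

The minimum is over the nonzero invariant subspaces $V$ of the unstable subspace, and $H_V$ is the restriction of $H$ to $V$.

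The filter's update resembles the transfer learning estimator of Dar, LeJeune and Baraniuk [1]. They regularize a regression toward a previously learned model through an operator $\widetilde H$, and show that this operator need not be the true relation between the tasks. In the coordinates defined by $\widetilde H$, their estimator is a ridge regression, and the earlier model enters only through the second moment of its mismatch. As the penalty weight vanishes, the mismatch is passed on through the orthogonal projection onto the null space of the data.

A fixed-gain filter can be built by repeating this transfer step. We choose $\widetilde H$ to whiten the mismatch. Averaged over losses, one step then multiplies the whitened second moment by $I-p\Pi$, where $\Pi$ is an orthogonal projection. The determinant of this matrix depends only on a rank, which leads to (1.3).

### 1.1 Summary of the Principal Results

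1. **The critical probability.** Theorem 4.1 and Corollary 4.2 establish (1.3) and the optimal mean-square rate for every $p<1$. Jordan blocks and repeated eigenvalues are allowed. In the control problem, the converse covers all causal controllers.

2. **The value of additional measurements.** For generic systems with $n$ outputs, $1-p_c=\min\{\rho(H)^{-2},M(H)^{-2/n}\}$ (Corollary 4.3).

3. **Arbitrary random measurements.** For Poisson arrivals, Theorem 5.1 gives an exact condition for every distribution of observation matrices. It yields the stabilizability region of parallel multiplicative-noise channels with *prescribed* capacities.

4. **Time-varying systems.** Theorem 6.1 gives the optimal exponent for stationary ergodic dynamics. It replaces necessary conditions of the type in [8] by a necessary and sufficient one.

Several ingredients have precedents. Determinant arguments for necessity are standard in networked control, so the main new direction is sufficiency. Normalizing a divergent monotone iteration is a device of nonlinear Perron–Frobenius theory [12]. Extracting an obstructing subspace from the limit follows the pattern of Uhlenbeck and Yau [13]. Our subspace conditions resemble the Brascamp–Lieb finiteness criterion [14], and Appendix D borrows the maximal-subobject argument of Harder and Narasimhan [15].

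### 1.2 Paper Organization

Section 2 defines the estimation and control problems, and Section 3 writes the filter as a transfer learning procedure. Section 4 determines the critical probability. Sections 5 and 6 treat random designs and time-varying systems. Section 7 concludes, and Appendices A–D contain the proofs.

## 2 Problem Settings: Estimation and Control over a Lossy Link

All subspaces are real, and $XV$ is the image of $V$ under $X$. We write $\preceq$ for the semidefinite order, $Z^+$ for the pseudoinverse, and $P_V$ for the orthogonal projection onto $V$. For $C\succeq0$, $\operatorname{pdet}C$ is the product of its nonzero eigenvalues. If the columns of $O$ are an orthonormal basis of $V$, set

$$J_H(V)=\det(O^TH^THO)^{1/2}.$$

This is the volume expansion of $H$ on $V$, and it equals $|\det H_V|$ when $HV\subseteq V$. Empty products equal one.

### 2.1 Estimation: Data Model and Filter Form

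Consider a sequence of regression tasks with parameters $\beta_t\in\mathbb R^d$ and data $y_t\in\mathbb R^n$:

$$\beta_{t+1}=H\beta_t+\eta_t,\qquad y_t=X\beta_t+\epsilon_t.$$

The batch $y_t$ is received if $\nu_t=1$ and lost if $\nu_t=0$.

**Assumption 1.** The variables $\beta_0,\eta_t,\epsilon_t,\nu_t$ are independent, and $\beta_0$ is square integrable. The noises $\eta_t$ and $\epsilon_t$ are centered, with covariances $Q\succeq0$ and $R\succ0$. The pair $(H,Q^{1/2})$ is controllable, and $\mathbb P(\nu_t=1)=p\in[0,1)$.

The filter with fixed gain $K\in\mathbb R^{d\times n}$ starts from $\widehat\beta_0^-=0$ and computes

$$\widehat\beta_t=\widehat\beta_t^-+\nu_tK(y_t-X\widehat\beta_t^-),\qquad \widehat\beta_{t+1}^-=H\widehat\beta_t.$$

The second moment $\Gamma_t$ of $\widehat\beta_t^--\beta_t$ satisfies $\Gamma_{t+1}=L_K(\Gamma_t)+N_K$, where

$$L_K(C)=H\big[(1-p)C+p(I-KX)C(I-KX)^T\big]H^T,\qquad N_K=Q+pHKRK^TH^T.$$

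We regard $L_K$ as a linear map on symmetric matrices. The filter *tracks* if $\sup_t\operatorname{tr}\Gamma_t<\infty$.

### 2.2 Control: Plant Model and Relation to Estimation

The dual plant is

$$x_{t+1}=H^Tx_t+\nu_tX^Tu_t. \tag{2.1}$$

Since $H$ and $X$ are arbitrary, this is a general multi-input plant. A *causal controller* chooses $u_t$ from $x_0$, the past arrivals and independent randomness. It may be nonlinear and time-varying. It *stabilizes* the plant if $\mathbb E\|x_t\|^2\to0$ for every $x_0$.

The static feedback $u_t=-K^TH^Tx_t$ gives $\mathbb E[x_{t+1}^TCx_{t+1}\mid x_t]=x_t^TL_K(C)x_t$. Hence

$$\mathbb E\|x_t\|^2=x_0^TL_K^t(I)x_0. \tag{2.2}$$

## 3 A Transfer Learning Design for the Filter

When a batch arrives, we treat the prediction as a pretrained model and solve

$$\widehat\beta_t=\arg\min_b\ \|R^{-1/2}(y_t-Xb)\|^2+\|\widetilde H(b-\widehat\beta_t^-)\|^2, \tag{3.1}$$

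where $\widetilde H$ is fixed and invertible. This is the estimator of [1] with source vector $\widetilde H\widehat\beta_t^-$. In data assimilation, its repetition is called 3DVAR [16]. Its gain is

$$K_C=CX^T(XCX^T+R)^{-1},\qquad C=(\widetilde H^T\widetilde H)^{-1}.$$

Let $F(C)$ be the right side of (1.1). For any $C\succeq0$ and any $K$, completing the square gives

$$L_K(C)+N_K=F(C)+pH(K-K_C)(XCX^T+R)(K-K_C)^TH^T. \tag{3.2}$$

Thus $F(C)$ is the minimum of $L_K(C)+N_K$ over $K$ in the semidefinite order, and $F$ is monotone. If the transferred error has second moment $C\succ0$, the whitening choice $\widetilde H=C^{-1/2}$ is optimal.

The next lemma describes the noise-free version of this step. It allows $C$ to be singular.

**Lemma 3.1.** *Let $C\succeq0$ have range $V$, and define*

$$\Pi_C=(XC^{1/2})^+XC^{1/2},\qquad \Phi(C)=HC^{1/2}(I-p\Pi_C)C^{1/2}H^T.$$

1. *We have $\Phi(C)\preceq L_K(C)$ for all $K$, with equality for $K=C^{1/2}(XC^{1/2})^+$. Consequently, $\Phi$ is monotone and positively homogeneous.*
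2. *The range of $\Phi(C)$ is $HV$. If $H$ is injective on $V$, then*

$$\operatorname{pdet}\Phi(C)=J_H(V)^2\,(1-p)^{\dim XV}\operatorname{pdet}C. \tag{3.3}$$

The proof is in Appendix A. The factor in (3.3) depends on $C$ only through its range.

## 4 Fixed $H$ and $X$: The Critical Probability

### 4.1 Analysis of the Riccati Equation

Define

$$\gamma(p)=\max_{V\ne\{0\},\ HV\subseteq V}\Big(|\det H_V|^2(1-p)^{\dim XV}\Big)^{1/\dim V}.$$

Each $\det H_V$ is a product of eigenvalues of $H$, so this is a maximum of finitely many numbers.

**Theorem 4.1.** *Under Assumption 1, the following are equivalent.*

- *(a) $\gamma(p)<1$.*
- *(b) The MARE (1.1) has a solution $C\succeq0$.*
- *(c) The transfer filter (3.1) tracks for some $\widetilde H$.*
- *(d) Some fixed-gain filter tracks.*
- *(e) Some static linear feedback stabilizes (2.1).*
- *(f) Some causal controller stabilizes (2.1).*

*Moreover, $\inf_K\rho(L_K)=\gamma(p)$ for every $p\in[0,1)$.*

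The results of this section are proved in Appendix B.

Let $U$ be the spectral subspace of $H$ for the eigenvalues with $|\lambda|\ge1$. The pair $(H,X)$ is *detectable* if $XV\ne\{0\}$ for every nonzero invariant $V\subseteq U$. Without detectability, (a) fails for all $p$.

**Corollary 4.2.** *Let $(H,X)$ be detectable, with $U\ne\{0\}$. The conditions of Theorem 4.1 hold if and only if $p>p_c$, where $p_c$ is given by (1.3).*

If $X$ has rank one, then $V=U$ attains the minimum in (1.3) and $p_c=1-M(H)^{-2}$. If $X$ is injective, then $\dim XV=\dim V$ and $p_c=1-\rho(H)^{-2}$. These are the two classical cases.

### 4.2 The Dependence on the Design: A Closer Look

**Corollary 4.3.** *Assume $U\ne\{0\}$.*

1. *Suppose $(H,X)$ is detectable and the eigenvalues $\lambda_i$ of $H_U$ are simple, with eigenvectors $v_i$. Then*
$$1-p_c=\min_S\Big(\prod_{i\in S}|\lambda_i|\Big)^{-2/\operatorname{rank}[Xv_i]_{i\in S}},$$
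*where $S$ ranges over the nonempty sets of these eigenvalues that are closed under conjugation.*

2. *Suppose each eigenvalue of $H_U$ has geometric multiplicity one. Then, for almost every $X\in\mathbb R^{n\times d}$,*
$$1-p_c=\min\{\rho(H)^{-2},\,M(H)^{-2/n}\}.$$

For example, take

$$H=\operatorname{diag}(2,3,4),\qquad X=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad X'=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix}.$$

For both designs, (1.2) places the critical loss probability $1-p_c$ in $[1/576,\,1/16]$. Its exact value is $1/24$ for $X$, where the obstruction is the whole space. It is $1/144$ for $X'$, where the two fastest modes share one measurement.

### 4.3 Fixed Penalty versus Kalman Filtering

Let $p_{\rm KF}$ be the threshold of the Kalman filter that adapts to the loss history. It satisfies $1-\rho(H)^{-2}\le p_{\rm KF}\le p_c$ [3]. The first inequality is an equality for detectable systems whose eigenvalues have distinct moduli [9].

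For such systems, Corollary 4.2 shows that a fixed penalty tolerates as much loss as the Kalman filter exactly when

$$|\det H_V|\le\rho(H)^{\dim XV}\quad\text{for every invariant }V\subseteq U.$$

For generic $X$ and $\rho(H)>1$, this means $n\ge\log M(H)/\log\rho(H)$.

## 5 Random Designs: Analysis for Poisson Arrivals

We now let the design change from batch to batch. This includes fresh Gaussian designs, as in [1], and networks of different sensors that report independently.

**Assumption 2 (Poisson arrivals).** The parameter follows $d\beta_t=A\beta_t\,dt+Q^{1/2}dw_t$, where $Q\succ0$ and $w$ is a standard Brownian motion. Batches arrive as a marked Poisson process with intensity $dt\,\pi(dz)$, where $\pi$ is a finite measure. A batch of type $z$ is $y=X_z\beta_t+\epsilon$, with $X_z$ measurable in $z$ and centered noise of covariance $R\succ0$. The sources of randomness are independent, and $\beta_0$ is square integrable.

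Between arrivals the estimate evolves with drift $A$. At an arrival it is corrected by $K_z(y-X_z\widehat\beta)$. A measurable family of gains is *admissible* if $K_z$ and $K_zX_z$ are bounded. The second moment of the error then satisfies $\dot\Gamma=\mathcal L_K(\Gamma)+\mathcal N_K$, where

$$\mathcal L_K(C)=AC+CA^T+\int\big[(I-K_zX_z)C(I-K_zX_z)^T-C\big]\,d\pi,$$

$$\mathcal N_K=Q+\int K_zRK_z^T\,d\pi.$$

**Theorem 5.1.** *Under Assumption 2, the following are equivalent.*

- *(a) Every nonzero $A$-invariant subspace $V$ satisfies $\ 2\operatorname{tr}A_V<\int\dim(X_zV)\,d\pi$.*
- *(b) The transfer step (3.1), with one $\widetilde H$ for all batches, tracks for some $\widetilde H$.*
- *(c) Some admissible family of gains tracks.*
- *(d) $\mathcal L_K(C)\prec0$ for some admissible $K$ and some $C\succ0$.*

In this section, let $U$ be the spectral subspace of $A$ for $\operatorname{Re}\lambda\ge0$.

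**Corollary 5.2.** *Assume $U\ne\{0\}$.*

1. *Suppose batches arrive at rate $r$, each with a fresh $n\times d$ standard Gaussian design. Then some fixed penalty tracks if and only if*
$$r>2\max\Big\{\max_i\operatorname{Re}\lambda_i(A),\ \tfrac1n\operatorname{tr}A_U\Big\}.$$

2. *Consider the plant*
$$dx=A^Tx\,dt+\sum_{i=1}^m b_iu_i\,(dt+\sigma_i\,dw_i),$$
*with independent Brownian motions $w_i$ and $\sigma_i>0$. Assume $(A^T,[b_1,\dots,b_m])$ is stabilizable. For a set $S$ of inputs, let $U_S$ be the largest $A$-invariant subspace of $U$ orthogonal to all $b_i$ with $i\notin S$. Mean-square stabilization by static linear feedback is possible if and only if*
$$\sum_{i\in S}\frac1{2\sigma_i^2}>\operatorname{tr}A_{U_S}\quad\text{for every nonempty }S.$$

The proofs are in Appendix C. In part 2, the inequality for the full set of inputs is the total-capacity condition of [7]. The remaining inequalities say that each group of channels must have enough capacity for the modes that the other channels cannot control.

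## 6 Time-Varying Systems: Analysis for Stationary $H_t$ and $X_t$

We return to discrete time and let the task relation vary.

**Assumption 3 (Stationary setting).** The sequence $\omega=(H_t,X_t)_{t\in\mathbb Z}$ is stationary and ergodic. Each $H_t$ is invertible, and $\mathbb E\log^+\|H_0^{\pm1}\|<\infty$. Arrivals are i.i.d. with probability $p<1$ and are independent of $\omega$.

The gains may depend on $\omega$ and $t$, but not on the losses. Let $\Phi_t$ be the map of Lemma 3.1 for $(H_t,X_t)$. Suppose there is no noise and the initial error has second moment $I$. By the lemma, the smallest attainable second moment at time $t$, given $\omega$, is

$$G_t=\Phi_{t-1}\circ\cdots\circ\Phi_0(I).$$

One sequence of gains attains it for all $t$.

Let $\tau$ be the time shift. An *invariant bundle* is a measurable family of subspaces with $H_0V(\omega)=V(\tau\omega)$ almost surely. Its dimension is constant by ergodicity.

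**Theorem 6.1.** *Under Assumption 3, $t^{-1}\log\|G_t\|$ converges almost surely to*

$$\chi=\max_V\ \frac{2\,\mathbb E\log J_{H_0}(V)+\log(1-p)\,\mathbb E\dim X_0V}{\dim V},$$

*where the maximum is over the nonzero invariant bundles and is attained.*

Exponential mean-square convergence is therefore possible exactly when every numerator is negative.

**Corollary 6.2.** *Suppose also that the $X_t$ are i.i.d. $n\times d$ standard Gaussian matrices, independent of $(H_t)$. Let $\Lambda_1\ge\dots\ge\Lambda_d$ be the Lyapunov exponents of $(H_t)$, with $\Lambda_1>0$, and let $h=\sum_i\max(\Lambda_i,0)$. Then $\chi<0$ if and only if*

$$1-p<\min\{e^{-2\Lambda_1},\,e^{-2h/n}\}.$$

Both results are proved in Appendix D.

## 7 Conclusions

We determined the critical probability of the modified Riccati equation for all linear systems. Whitening the transferred error shows that each step changes its volume by a factor that depends only on its range. A diverging error must then expose an invariant subspace on which this factor is at least one. The argument extends to arbitrary designs with Poisson arrivals and to stationary time-varying dynamics.

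Our results do not cover Markov losses, or several independently lossy channels in discrete time. Those models average different covariances or different projections within one step, and the identity (3.3) no longer applies.

## Appendix A. Proof of Lemma 3.1

Write $\Pi=\Pi_C$. Since $XC^{1/2}(I-\Pi)=0$, we have

$$(I-KX)C^{1/2}=C^{1/2}(I-\Pi)+Z,\qquad Z=(I-KX)C^{1/2}\Pi.$$

Multiply by the transpose. The cross terms vanish, so

$$(I-KX)C(I-KX)^T=C^{1/2}(I-\Pi)C^{1/2}+ZZ^T. \tag{A.1}$$

For $K=C^{1/2}(XC^{1/2})^+$ we get $Z=C^{1/2}(I-\Pi)\Pi=0$. Thus $\Phi$ is the pointwise minimum of the monotone linear maps $L_K$. This proves part 1.

The projection $\Pi$ has range inside $V$, and its rank is $\operatorname{rank}(XC^{1/2})=\dim XV$. Since $p<1$, the matrix $B=C^{1/2}(I-p\Pi)C^{1/2}$ has range $V$. Taking determinants on $V$ gives

$$\operatorname{pdet}B=(1-p)^{\dim XV}\operatorname{pdet}C.$$

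Write $B=OB_0O^T$, where $O$ is an orthonormal basis of $V$ and $B_0\succ0$. Then $\Phi(C)=(HO)B_0(HO)^T$ has range $HV$. If $HO$ is injective, the nonzero eigenvalues of $\Phi(C)$ are the eigenvalues of $B_0O^TH^THO$. This gives (3.3). ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

We first record a consequence of controllability. For $C\succeq0$ we have $L_K(C)\succeq(1-p)HCH^T$. Hence

$$D_K:=\sum_{s<d}L_K^s(Q)\ \succeq\ \sum_{s<d}(1-p)^sH^sQ(H^T)^s\ \succ\ 0.$$

If the partial sums of $\sum_sL_K^s(Q)$ are bounded, then its terms tend to zero, and so $L_K^t(D_K)\to0$. Every symmetric matrix lies between two multiples of $D_K$, and $L_K$ is monotone. Therefore

$$\sum_sL_K^s(Q)\text{ bounded}\quad\Longrightarrow\quad L_K^t\to0. \tag{B.1}$$

**(a) ⇒ (b).** Let $C_0=0$ and $C_{t+1}=F(C_t)$. This sequence is nondecreasing, because $F$ is monotone and $C_1=Q\succeq0$. If it is bounded, it converges to a solution of (1.1).

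Otherwise $\operatorname{tr}C_t\to\infty$. Along a subsequence, $C_t/\operatorname{tr}C_t$ converges to some $C\succeq0$ of trace one. For each *fixed* $K$, (3.2) gives

$$C_t\preceq C_{t+1}\preceq L_K(C_t)+N_K.$$

Divide by $\operatorname{tr}C_t$ and pass to the limit. We obtain $C\preceq L_K(C)$ for every $K$. Now choose the gain of Lemma 3.1 for the limit $C$, which gives

$$C\preceq\Phi(C).$$

This order of steps avoids any appeal to continuity of $\Phi$, which can fail at singular matrices.

Let $V\ne\{0\}$ be the range of $C$. The last inequality and Lemma 3.1 give $V\subseteq HV$. Comparing dimensions shows that $HV=V$ and that $H$ is injective on $V$. Taking determinants on $V$ and using (3.3) yields

$$1\le|\det H_V|^2(1-p)^{\dim XV}.$$

This contradicts (a).

**(b) ⇒ (c).** Let $C$ solve (1.1), and set $K=K_C$. Then $C=L_K(C)+N_K$. Iterating gives $C\succeq\sum_{s<t}L_K^s(Q)$ for all $t$. Thus $C\succ0$, and $L_K^t\to0$ by (B.1). The filter (3.1) with $\widetilde H=C^{-1/2}$ has gain $K$, and $\Gamma_t-C=L_K^t(\Gamma_0-C)\to0$.

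**(c) ⇒ (d) ⇒ (e) ⇒ (f).** The first and last implications are immediate. For the middle one, note that $\Gamma_t\succeq\sum_{s<t}L_K^s(Q)$, and apply (B.1) and (2.2).

**(f) ⇒ (a).** For $C\succeq0$ and any vectors $z,u$, the vector $C^{1/2}X^Tu$ lies in the range of $\Pi_C$. Hence

$$\|C^{1/2}(z+X^Tu)\|^2\ge\|(I-\Pi_C)C^{1/2}z\|^2.$$

Take $z=H^Tx_t$ and average over $\nu_t$. Every causal controller then satisfies

$$\mathbb E[x_{t+1}^TCx_{t+1}]\ge\mathbb E[x_t^T\Phi(C)x_t].$$

By induction, $\mathbb E\|x_t\|^2\ge x_0^T\Phi^t(I)x_0$. Thus (f) implies $\Phi^t(I)\to0$.

Let $V\ne\{0\}$ be invariant. If $\det H_V=0$, its term in $\gamma(p)$ is zero. Otherwise, $\Phi^t(P_V)\preceq\Phi^t(I)\to0$, while (3.3) gives

$$\operatorname{pdet}\Phi^t(P_V)=\big(|\det H_V|^2(1-p)^{\dim XV}\big)^t.$$

The base must be less than one, which proves (a).

**The rate.** The implications above show that $\gamma(p)<1$ exactly when $\rho(L_K)<1$ for some $K$. This statement does not involve $Q$, so taking $Q=I$ establishes it for every $H$. Replacing $H$ by $H/\sqrt c$ divides both $L_K$ and $\gamma(p)$ by $c$. Hence, for every $c>0$, we have $\gamma(p)<c$ if and only if $\inf_K\rho(L_K)<c$. ∎

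### B.2 Proof of Corollary 4.2

An invariant subspace $V$ is the direct sum of $V_u=V\cap U$ and an invariant subspace on which all eigenvalues have modulus below one. If $V\ne\{0\}$ and $V_u=\{0\}$, then $|\det H_V|<1$. Otherwise,

$$|\det H_V|\le|\det H_{V_u}|,\qquad \dim XV\ge\dim XV_u.$$

It therefore suffices to test nonzero invariant subspaces of $U$. For these, $\dim XV\ge1$, and the inequality in (a) reads $1-p<|\det H_V|^{-2/\dim XV}$. ∎

### B.3 Proof of Corollary 4.3

For simple eigenvalues, the complexifications of the real invariant subspaces of $U$ are exactly the spans of conjugation-closed sets of eigenvectors. This gives part 1.

In part 2, $H_U$ is cyclic, so it has finitely many invariant subspaces. For almost every $X$, all of them satisfy $\dim XV=\min(n,\dim V)$. In particular, the pair is detectable.

The quantity $|\det H_V|^{1/\dim XV}$ is at most $\rho(H)$ if $\dim V\le n$, and at most $M(H)^{1/n}$ otherwise. It is at least $\rho(H)$ on a real invariant line or plane of an eigenvalue of largest modulus. It is at least $M(H)^{1/n}$ on $U$. Its maximum is thus $\max\{\rho(H),M(H)^{1/n}\}$. ∎

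## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5.1

Let $\Pi_{C,z}$ be the projection of Lemma 3.1 for the design $X_z$. Define

$$S_z(C)=C-CX_z^T(X_zCX_z^T+R)^{-1}X_zC,$$

$$\mathcal F(C)=AC+CA^T+Q+\int(S_z(C)-C)\,d\pi.$$

As in (3.2), $S_z(C)$ is the minimum over $K$ of $(I-KX_z)C(I-KX_z)^T+KRK^T$. Therefore $S_z$ is monotone, $0\preceq S_z(C)\preceq C$, and

$$\mathcal F(C)\preceq\mathcal L_K(C)+\mathcal N_K\quad\text{for every admissible }K. \tag{C.1}$$

**(a) ⇒ (b).** Let $r$ be the mass of $\pi$. Choose $a\ge r$ so that all eigenvalues of $A-\frac a2I$ have negative real parts. The map $C\mapsto aC-AC-CA^T$ has the monotone inverse

$$Y\mapsto\int_0^\infty e^{-as}e^{sA}Ye^{sA^T}\,ds.$$

Starting from $C_0=0$, define $C_{j+1}$ by

$$aC_{j+1}-AC_{j+1}-C_{j+1}A^T=Q+(a-r)C_j+\int S_z(C_j)\,d\pi. \tag{C.2}$$

Then $C_1\succ0$, and the sequence is nondecreasing. Replacing $C_j$ by $C_{j+1}$ on the right of (C.2) shows that $\mathcal F(C_{j+1})\succeq0$.

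Suppose the sequence is unbounded, and let $C$ be a limit point of $C_j/\operatorname{tr}C_j$. By (C.1), $\mathcal L_K(C)\succeq0$ for every admissible $K$. Take $K_z=C^{1/2}(X_zC^{1/2})^+$ wherever both $\|K_z\|$ and $\|K_zX_z\|$ are at most $m$, and take zero elsewhere. Let $m\to\infty$. By (A.1) and dominated convergence,

$$D:=AC+CA^T-\int C^{1/2}\Pi_{C,z}C^{1/2}\,d\pi\ \succeq\ 0.$$

If $Cv=0$, then $v^TDv=0$, and hence $0=Dv=CA^Tv$. So $\ker C$ is $A^T$-invariant, and the range $V$ of $C$ is $A$-invariant. It follows that

$$0\le\operatorname{tr}(C^+D)=2\operatorname{tr}A_V-\int\dim(X_zV)\,d\pi.$$

This contradicts (a).

The sequence therefore converges to some $C\succ0$, and $\mathcal F(C)=0$ by dominated convergence. Take $\widetilde H=C^{-1/2}$, and put $Z_z=R^{-1/2}X_zC^{1/2}$. The resulting gains satisfy

$$K_z=C^{1/2}Z_z^T(Z_zZ_z^T+I)^{-1}R^{-1/2},$$

$$K_zX_z=C^{1/2}Z_z^T(Z_zZ_z^T+I)^{-1}Z_zC^{-1/2}.$$

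They are admissible and attain equality in (C.1). Hence $\mathcal L_K(C)=-\mathcal N_K\preceq-cC$ for some $c>0$.

The semigroup $e^{t\mathcal L_K}$ is monotone, because it propagates second moments of the noise-free error. Thus $0\preceq e^{t\mathcal L_K}(C)\preceq e^{-ct}C$. Consequently, $\Gamma_t-C=e^{t\mathcal L_K}(\Gamma_0-C)\to0$.

**(b) ⇒ (c).** The displayed formulas show that the gains of (3.1) are always admissible.

**(c) ⇒ (d).** Average the equation for $\Gamma_t$ over $[0,T]$, and take a limit point $\bar\Gamma\succeq0$ of the averages as $T\to\infty$. Boundedness gives $\mathcal L_K(\bar\Gamma)=-\mathcal N_K\prec0$. Take $C=\bar\Gamma+\varepsilon I$ with $\varepsilon>0$ small.

**(d) ⇒ (a).** Put $\widetilde A=C^{-1/2}AC^{1/2}$. By (A.1),

$$\widetilde A+\widetilde A^T\prec\int\Pi_{C,z}\,d\pi.$$

Let $V\ne\{0\}$ be $A$-invariant, and let $P$ project orthogonally onto the $\widetilde A$-invariant subspace $C^{-1/2}V$. Then $\operatorname{tr}(P\widetilde A)=\operatorname{tr}A_V$, and

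$$\operatorname{tr}(P\Pi_{C,z})=\|\Pi_{C,z}P\|_F^2\le\operatorname{rank}(\Pi_{C,z}P)=\dim X_zV.$$

Taking the trace of the strict inequality against $P$ proves (a). ∎

### C.2 Proof of Corollary 5.2

As in Appendix B.2, it suffices to test invariant subspaces of $U$.

In part 1, each fixed $V$ has $\int\dim(X_zV)\,d\pi=r\min(n,\dim V)$. The ratio $\operatorname{tr}A_V/\min(n,\dim V)$ is at most $\max_i\operatorname{Re}\lambda_i$ if $\dim V\le n$, and at most $\operatorname{tr}A_U/n$ otherwise. A real invariant line or plane of a rightmost eigenvalue gives at least the first value, and $U$ gives at least the second.

In part 2, take $X_i=b_i^T$ and $\pi(\{i\})=\sigma_i^{-2}$. Write a static feedback as $u_i=-\sigma_i^{-2}K_i^Tx$. Itô's formula gives

$$\mathbb E\|x_t\|^2=x_0^Te^{t\mathcal L_K}(I)x_0.$$

Condition (d) makes this tend to zero, by the semigroup argument above. Conversely, if it tends to zero for all $x_0$, then $e^{t\mathcal L_K}$ decays exponentially and $C=\int_0^\infty e^{t\mathcal L_K}(I)\,dt$ satisfies (d). Stabilization is therefore equivalent to

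$$\operatorname{tr}A_V<\sum_{i\in S(V)}\frac1{2\sigma_i^2},\qquad S(V)=\{i:b_i\not\perp V\}, \tag{C.3}$$

for every nonzero invariant $V\subseteq U$.

If (C.3) holds, apply it to $V=U_S$ and use $S(U_S)\subseteq S$. This gives the stated inequality, which is trivial when $U_S=\{0\}$.

Conversely, stabilizability makes $S(V)$ nonempty, and $V\subseteq U_{S(V)}$. All eigenvalues on $U$ have nonnegative real parts, so $\operatorname{tr}A_V\le\operatorname{tr}A_{U_{S(V)}}$. The stated inequalities thus imply (C.3). ∎

## Appendix D. Proofs for Section 6

We use the ergodic theorems of Birkhoff, Kingman and Oseledets in their standard forms [17].

### D.1 Proof of Theorem 6.1

Monotonicity and homogeneity give $G_{s+t}(\omega)\preceq\|G_s(\omega)\|\,G_t(\tau^s\omega)$, so $\log\|G_t\|$ is subadditive. Also,

$$(1-p)H_tCH_t^T\preceq\Phi_t(C)\preceq H_tCH_t^T.$$

Hence $\ell_t=\log(\operatorname{tr}G_{t+1}/\operatorname{tr}G_t)$ satisfies

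$$|\ell_t|\le2\log^+\|H_t\|+2\log^+\|H_t^{-1}\|+|\log(1-p)|. \tag{D.1}$$

The right side is stationary and integrable. By Kingman's theorem, $t^{-1}\log\|G_t\|$ converges almost surely and in $L^1$ to a finite constant. Call it $\chi$. We must identify it.

By a *stationary family* we mean random subspaces $(V_t)$, jointly stationary with $\omega$ on a possibly larger probability space, such that $V_{t+1}=H_tV_t$. Define

$$w_t(V_t)=2\log J_{H_t}(V_t)+\log(1-p)\dim X_tV_t,$$

$$\bar w(V)=\lim_{t\to\infty}\frac1t\sum_{0\le s<t}w_s(V_s),\qquad \Delta(V)=\chi\dim V_0-\bar w(V).$$

The summands are integrable, so the limit exists by Birkhoff's theorem. It may be random.

**Step 1: $\Delta(V)\ge0$ almost surely.** We have $G_t\succeq\Phi_{t-1}\circ\cdots\circ\Phi_0(P_{V_0})$. Applying (3.3) repeatedly gives

$$\|G_t\|^{\dim V_0}\ge\exp\sum_{0\le s<t}w_s(V_s).$$

Take logarithms and limits. For an invariant bundle, ergodicity gives $\bar w(V)=\mathbb Ew_0(V)$. Thus $\chi$ is at least every ratio in the theorem.

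**Step 2: some nonzero stationary family has $\Delta=0$.** Put $C_t=G_t/\operatorname{tr}G_t$ for $t\ge0$. For $t<0$, put $C_t=I/d$ and $\ell_t=0$. Let $\mathbb Q_N$ be the law of $(H_t,X_t,C_t,\ell_t)_{t\in\mathbb Z}$ after a shift by an independent uniform element of $\{0,\dots,N-1\}$.

These laws are tight in the product topology. Indeed, the law of $\omega$ is fixed, each $C_t$ lies in a compact set, and (D.1) controls $\ell_t$. Any weak limit point $\mathbb Q$ is stationary and has the correct $\omega$-marginal. By (D.1), $\ell_0$ is uniformly integrable under the $\mathbb Q_N$. Therefore

$$\mathbb E_{\mathbb Q}\,\ell_0=\lim_N\frac1N\,\mathbb E\log\frac{\operatorname{tr}G_N}{d}=\chi.$$

By Lemma 3.1, with $L_K$ formed from $(H_0,X_0)$,

$$\{e^{\ell_0}C_1\preceq\Phi_0(C_0)\}=\bigcap_K\{e^{\ell_0}C_1\preceq L_K(C_0)\}.$$

This set is closed and has probability one under every $\mathbb Q_N$. Hence, $\mathbb Q$-almost surely, $e^{\ell_t}C_{t+1}\preceq\Phi_t(C_t)$ for all $t$.

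Let $V_t$ be the range of $C_t$. Then $V_{t+1}\subseteq H_tV_t$. The dimensions are nonincreasing and stationary, so they almost surely equal a common, possibly random, value $k\ge1$. Thus $(V_t)$ is a stationary family. Taking determinants on $V_{t+1}$ gives

$$k\ell_t+\log\operatorname{pdet}C_{t+1}\le w_t(V_t)+\log\operatorname{pdet}C_t.$$

Average over time. The sequence $\log\operatorname{pdet}C_t$ is finite and stationary, so its telescoping contribution tends to zero in probability. If $\bar\ell$ is the time average of $\ell_t$, we obtain

$$k\bar\ell\le\bar w(V)\le k\chi,$$

where the second inequality is Step 1. Since $\mathbb E_{\mathbb Q}\bar\ell=\chi$, both inequalities are equalities almost surely.

**Step 3: sums preserve $\Delta=0$.** Let $V,V'$ be jointly stationary families. Their sum and intersection are also stationary families, because $H_t$ is invertible.

Choose a basis $a$ of $V_t\cap V_t'$. Extend it to bases $(a,b)$ of $V_t$ and $(a,c)$ of $V_t'$, and set

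$$\psi_t=\log\frac{\operatorname{vol}(a,b,c)\operatorname{vol}(a)}{\operatorname{vol}(a,b)\operatorname{vol}(a,c)},$$

where $\operatorname{vol}$ is the volume of the spanned parallelepiped. This finite number does not depend on the choice of bases, so $(\psi_t)$ is stationary. Applying $H_t$ to the bases shows that

$$\log\frac{J_{H_t}(V_t+V_t')\,J_{H_t}(V_t\cap V_t')}{J_{H_t}(V_t)\,J_{H_t}(V_t')}=\psi_{t+1}-\psi_t.$$

The time average of the right side tends to zero in probability. In addition,

$$\dim X_t(V_t+V_t')+\dim X_t(V_t\cap V_t')\le\dim X_tV_t+\dim X_tV_t'.$$

Since $\log(1-p)\le0$, it follows that

$$\Delta(V+V')+\Delta(V\cap V')\le\Delta(V)+\Delta(V').$$

All four terms are nonnegative. Hence $\Delta(V)=\Delta(V')=0$ implies $\Delta(V+V')=0$.

**Step 4: removing the extra randomness.** Take copies $V^{(1)},V^{(2)},\dots$ of the family from Step 2 that are conditionally independent given $\omega$. They are jointly stationary. Put $W_t=\sum_jV_t^{(j)}$.

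Almost surely, $W_0$ equals a finite partial sum. The same partial sum then equals $W_t$ for every $t$. Step 3 therefore gives $\Delta(W)=0$.

The subspace $W_0$ is a symmetric function of the copies. By the Hewitt–Savage zero–one law, applied conditionally on $\omega$, it is almost surely a function of $\omega$. It is thus a nonzero invariant bundle, and $\mathbb Ew_0(W_0)=\chi\dim W_0$. ∎

### D.2 Proof of Corollary 6.2

We first show that every invariant bundle of dimension $k$ has $\dim X_0V=\min(n,k)$ almost surely. This needs proof because the bundle may depend on the designs.

Let $\mathbb F$ be the countable field generated by the entries of all the $H_t$. Almost surely, the entries of all the $X_t$ are algebraically independent over $\mathbb F$. Adjoin the entries of a basis of $V_0$ to obtain a field $\mathbb F'$, of transcendence degree at most $d^2$ over $\mathbb F$. Every $V_t$ has a basis with entries in $\mathbb F'$.

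If $\dim X_tV_t<\min(n,k)$, a vanishing minor gives a nontrivial polynomial relation over $\mathbb F'$ among the entries of $X_t$. Suppose this happens at $j$ different times. The transcendence degree of the corresponding $jnd$ entries over $\mathbb F'$ is then at most $jnd-j$. It is also at least $jnd-d^2$. Hence $j\le d^2$, and by ergodicity the event has probability zero.

Oseledets' theorem bounds the growth of $k$-dimensional volumes, which gives

$$\mathbb E\log J_{H_0}(V)\le\Lambda_1+\dots+\Lambda_k\le\min(k\Lambda_1,h).$$

Each numerator in Theorem 6.1 is therefore at most

$$\min(n,k)\,\big[\,2\max(\Lambda_1,h/n)+\log(1-p)\,\big].$$

This is negative under the stated condition.

Conversely, suppose $\chi<0$. The Oseledets bundle of the top exponent has $\mathbb E\log J_{H_0}(V)=k\Lambda_1$, which forces $2\Lambda_1+\log(1-p)<0$. The sum of the Oseledets bundles with positive exponents has $\mathbb E\log J_{H_0}(V)=h$, which forces $2h+n\log(1-p)<0$. ∎
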